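# Asymptotic Capacity Loss under Unsynchronized Block-Restricted Jamming for Almost Every Arbitrarily Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic codes under the maximum error criterion for a finite Arbitrarily Varying Channel (AVC) whose jammer must hold each state for at least $J$ channel uses but may choose when to switch. Let $C$ be the compound capacity. Under a nondegeneracy condition, which Lebesgue-almost every AVC satisfies, we prove that the capacity is
$$C-\tfrac32(2\Lambda)^{1/3}J^{-2/3}+o(J^{-2/3}),\qquad J\to\infty .$$
Here $\Lambda$ is the value of a Gaussian variational problem. It is positive exactly when a single-letter semidefinite system is infeasible. In that case the loss has order $J^{-2/3}$ even if only the phase of the jammer's block grid is unknown. For every finite AVC the loss is $O(J^{-2/3})$, and it is $O(J^{-1}\log J)$ if the jammer is synchronized or the average error criterion is used.

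***Index Terms:*** Arbitrarily varying channel, block-restricted jamming, maximum error, synchronization, compound channel.

## I. Introduction

An uncoordinated wireless device often changes its behavior much more slowly than the symbol rate of the link that it disturbs. The two devices need not share a clock. We ask how much rate a link loses in this situation if every message must be protected.

The standard model for unknown interference is the AVC of Blackwell, Breiman and Thomasian [1]. Its deterministic maximum error capacity includes Shannon's zero-error capacity as a special case [2]. Ahlswede and Wolfowitz determined it for binary outputs [3], and Csiszár and Körner for a further class of channels [4]. A jammer that never changes its state gives the compound channel [5]. Intermediate models include random block interference [6] and sliding window constraints [7].

Arendt, Nötzel and Boche [8] introduced block-restricted jamming, where the state is constant on known blocks of length $J$. They used invertibility of channel matrices to prove that the maximum error capacity is positive for large $J$, under a distinctness assumption. Their lower bound comes from repetition coding and is at most $(\log 2)/J$. They left the unsynchronized setting open.

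We show that this setting obeys a different scaling law. For every finite AVC, a synchronized jammer reduces the compound capacity by $O(J^{-1}\log J)$. Without synchronization the loss is $\Theta(J^{-2/3})$, unless the AVC has an algebraic property that we call maskability. For example, the loss has this order for every binary-input AVC whose compound capacity is below the capacity of each component. Our main result, Theorem 3, gives the exact coefficient of $J^{-2/3}$ for regular AVCs and a jammer with minimum dwell time $J$. Almost every AVC is regular.

The exponent has a simple explanation. Under maximum error the jammer effectively knows the codeword. The advantage of one state over another performs a random walk along the codeword, and the jammer can switch at its extremes. Confining the walk to a range $\rho$ costs the sender a rate of order $\rho^{-2}$ and limits the jammer's gain to order $\rho/J$. These terms balance at $\rho\approx J^{1/3}$. The sender pays only for the part of the confinement that remains visible after the channel noise, and this determines the constant.

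The cost of confinement without noise is classical in dc-free coding [9] and in small deviation theory [10]. A similar balance governs the Wiener sausage [11]. Composition constraints on noisy channels are studied in [12], [13]. Our coding lemma adapts the threshold argument of [5], and our converses use auxiliary output distributions, as in [14], [15].

**Outline of the paper.** Section II defines the models. Section III treats the order of the loss and Section IV the exact constant. All lemmas are proved in the Appendix.

## II. Notation, Definitions and Channel Models

All alphabets are finite, $|\mathcal X|,|\mathcal Y|\ge2$, and logarithms are natural. Distributions are column vectors, $\delta_x$ is a point mass, and $\Sigma(p):=\operatorname{diag}(p)-pp^T$. An AVC is a family $\mathcal W=(W_s)_{s\in\mathcal S}$ of stochastic matrices with $W_s\delta_x=w(\cdot|x,s)$. Words are written in boldface, and $W_{\mathbf s}:=W_{s_1}\otimes\dots\otimes W_{s_n}$. We use standard properties of the relative entropy $D$ [14], [16] and of weak convergence [17].

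**Definition 1 (Jammers).** Call $t$ a switching time of $\mathbf s\in\mathcal S^n$ if $s_t\ne s_{t+1}$. A run is a maximal interval of constant state. We consider four classes of admissible sequences:

- **syn** (synchronized, as in [8]): all switching times are multiples of $J$.
- **off** (unknown offset): all switching times are congruent modulo $J$.
- **dw** (dwell time): distinct switching times differ by at least $J$.
- **bud** (budget): there are at most $\lceil n/J\rceil$ switching times.

For each class, $C_J^{\bullet}$ is the capacity of deterministic codes with the error probability maximized over messages and admissible sequences. If the error is averaged over messages before maximizing over sequences, we write $\overline C_J^{\bullet}$.

For large $n$, each class has at most $e^{n\beta_J}$ members, where $\beta_J=O(J^{-1}\log J)$. The classes are nested and contain the constant sequences, so
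$$C_J^{\rm bud}\le C_J^{\rm dw}\le C_J^{\rm off}\le C_J^{\rm syn}\le C, \tag{1}$$
where
$$C:=\max_P\min_s I(P;W_s)=\min_\alpha\max_P\sum_s\alpha_sI(P;W_s).$$

The outer optimizers $P$ and $\alpha$ are called optimal, and any pair of them is a saddle point. Given one, put $\mathcal X_0:=\operatorname{supp}P$, $\mathcal S_0:=\operatorname{supp}\alpha$, $\alpha_*:=\min_{s\in\mathcal S_0}\alpha_s$, and
$$Q_s:=W_sP,\qquad d_s(x):=D(W_s\delta_x\|Q_s)-C,\qquad \bar d:=\sum_s\alpha_sd_s. \tag{2}$$
Sums weighted by $\alpha$ range over $\mathcal S_0$. We write $Q_{\mathbf s}:=\bigotimes_iQ_{s_i}$.

The Kuhn–Tucker conditions for the channel $x\mapsto(s,y)$ with law $\alpha_sw(y|x,s)$ give $\bar d\le0$, with equality on $\mathcal X_0$. The optimal output distribution of that channel is unique. Hence, for $s\in\mathcal S_0$, the function $d_s$ is finite and neither $Q_s$ nor $d_s$ depends on the optimal $P$. Moreover, $\mathbb E_Pd_s=I(P;W_s)-C\ge0$, with equality on $\mathcal S_0$.

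Let $\mathbf d$ be the matrix with rows $d_s$, $s\in\mathcal S_0$, so that $\mathbf dP=0$. To a word $\mathbf x$ we attach the walks
$$z(t):=\sum_{i\le t}(\delta_{x_i}-P),\qquad Z(t):=\mathbf dz(t).$$
We also set
$$\mathcal E:=\Big\{\xi\in\mathbb R^{\mathcal X_0}:\sum_x\xi_x=0\Big\},\qquad \mathcal H:=\alpha^\perp\subset\mathbb R^{\mathcal S_0},$$
$$N_s:=\sum_xP(x)\Sigma(W_s\delta_x)=\Sigma(Q_s)-W_s\Sigma(P)W_s^T .$$

Two elementary facts will be used repeatedly. First, every distribution $\mu$ on $\mathcal X^k$ satisfies
$$kC-\sum_s\alpha_sI(\mu;W_s^{\otimes k})=\sum_s\alpha_sD(W_s^{\otimes k}\mu\|Q_s^{\otimes k})+\mathbb E_\mu\sum_i|\bar d(X_i)|. \tag{3}$$
Second, consider a code with maximum error $\epsilon$, a uniform message $M\in\mathcal M$, and its codeword $\mathbf X$. Assign to each message $m$ an admissible sequence $\mathbf s(m)$ and a distribution $R_m$ from a finite family $\mathcal R$. Fano's inequality and comparison with the uniform mixture of $\mathcal R$ give
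$$(1-\epsilon)\log|\mathcal M|-\log2\le I(M;\mathbf Y)\le\mathbb E\,D(W_{\mathbf s(M)}\delta_{\mathbf X}\|R_M)+\log|\mathcal R|. \tag{4}$$

**Definition 2 (Regularity).** An AVC is regular if its saddle point is unique, $\bar d(x)<0$ for $x\notin\mathcal X_0$, and $I(P;W_s)>C$ for $s\notin\mathcal S_0$.

**Lemma 1.** *For given alphabets, Lebesgue-almost every AVC is regular. For a regular AVC, $\mathbf d\mathcal E=\mathcal H$, and the map $\xi\mapsto(\mathbf d\xi,(W_s\xi)_{s\in\mathcal S_0})$ is injective on $\mathcal E$.*

**Definition 3 (Maskability).** A saddle point $(P,\alpha)$ is maskable if there is a positive semidefinite matrix $\Gamma$ on $\mathbb R^{\mathcal X}$ with
$$\mathbf d\Gamma=0,\qquad \Gamma\delta_x=0\ \text{ if }\bar d(x)<0,\qquad W_s\Gamma W_s^T=W_s\Sigma(P)W_s^T\ \ (s\in\mathcal S_0). \tag{5}$$

Thus $\Gamma$ is a covariance of input fluctuations that freezes $Z$ and leaves the relevant output covariances unchanged.

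## III. Maskability and the Order of the Capacity Loss

Our codes rest on two lemmas, in which any saddle point may be used.

**Lemma 2 (Coding).** *Fix $J$ and a class with admissible sets $\mathcal T_n$. Suppose there are distributions $\mu_n$ on $\mathcal X_0^n$ and numbers $\theta_{\mathbf s}$ such that, as $n\to\infty$,*

1. $\sum_{\mathbf s\in\mathcal T_n}(W_{\mathbf s}\mu_n)\{\mathbf y:(W_{\mathbf s}\mu_n)(\mathbf y)>e^{\theta_{\mathbf s}}Q_{\mathbf s}(\mathbf y)\}\to0$,
2. $\theta_{\mathbf s}-\sum_id_{s_i}(x_i)\le n\Delta+o(n)$ *uniformly in $\mathbf s\in\mathcal T_n$ and $\mathbf x\in\operatorname{supp}\mu_n$.*

*Then $C_J^\bullet\ge C-\Delta-2\beta_J$. Without any hypothesis, $\overline C_J^{\rm bud}\ge C-2\beta_J$.*

For syn and dw, padding shows that it suffices to consider lengths $n$ divisible by a fixed integer.

**Lemma 3 (Steering).** *For $R,\epsilon>0$ there is $\pi_0>0$ such that, for all large $k$ and all $u\in\mathcal E$ with $|u|\le R\sqrt k$,*
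$$P^{\otimes k}\{|z(t)-tu/k|\le\epsilon\sqrt k\ \text{ for all }t\le k\}\ge\pi_0 .$$

**Theorem 1.** *For every finite AVC,*
$$C-C_J^{\rm bud}=O(J^{-2/3}),\qquad C-C_J^{\rm syn}=O\Big(\frac{\log J}J\Big),\qquad C-\overline C_J^{\rm bud}=O\Big(\frac{\log J}J\Big).$$

*Proof of Theorem 1.* The last claim is part of Lemma 2. For the others, let $\mu_n=P^{\otimes n}(\cdot|A)$ for an event $A$. Condition 1 of Lemma 2 then holds with $\theta_{\mathbf s}=-\log P^{\otimes n}(A)$.

For bud, put $k=\lceil J^{2/3}\rceil$ and $A=\{\max_t|z(t)|\le2\sqrt k\}$. Apply Lemma 3 with $R=\epsilon=1$ on successive intervals of length $k$, each time steering towards the origin. This gives $P^{\otimes n}(A)\ge\pi_0^{\lceil n/k\rceil}$. Since $\mathbb E_Pd_s\ge0$, each run contributes at least $-O(\sqrt k)$ to $\sum_id_{s_i}(x_i)$. Hence $\Delta=O(1/k+\sqrt k/J)=O(J^{-2/3})$.

For syn, choose a $J$-type $P'$ on $\mathcal X_0$ with $|P'-P|=O(1/J)$. Let $A$ require every block to have type $P'$. This has probability $J^{-O(1)}$ per block, and each block contributes at least $-O(1)$ to the same sum. ∎

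The first bound is tight for non-maskable AVCs, even against the weakest unsynchronized jammer.

**Theorem 2.** *Suppose there is an optimal $\alpha$ such that no saddle point $(P,\alpha)$ is maskable. Then $C-C_J^{\rm off}$, $C-C_J^{\rm dw}$ and $C-C_J^{\rm bud}$ are all $\Theta(J^{-2/3})$.*

*Proof of Theorem 2.* By (1) and Theorem 1, it suffices to exclude that $C-C_J^{\rm off}=o(J^{-2/3})$ along a sequence of $J$. Assume this, and take all limits along that sequence or its subsequences.

Put $\ell=\lceil J^{2/3}\rceil$. By (4), for each $J$ there is a code of length $n\in\{2J,3J,\dots\}$ with
$$I(M;\mathbf Y)\ge n\,(C-o(1/\ell)) \tag{6}$$
for every assignment of admissible sequences to messages. Read positions modulo $n$, and let $T$ be an independent uniform position.

*Step 1: Switching jammers.* Put $A_s(t)=\sum_{i=1}^Jd_s(X_{t+i})$ for $s\in\mathcal S_0$. Given an offset $\tau$, use on each block $(t,t+J]$ with $t\equiv\tau\pmod J$ the state minimizing $A_s(t)$. By (4) with the references $Q_{\mathbf s}$,
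$$I(M;\mathbf Y)\le nC+\sum_{t\equiv\tau}\mathbb E\min_sA_s(t)+\frac nJ\log|\mathcal S| .$$
Averaging over $\tau$ and using (6) yields
$$-\mathbb E\min_sA_s(T)\le o(J/\ell)+\log|\mathcal S|=o(\sqrt\ell).$$
Since $\sum_s\alpha_sA_s\le0$, we have $\max_s|A_s|\le-\alpha_*^{-1}\min_sA_s$. Thus $\mathbb E|A(T)|=o(\sqrt\ell)$. Define
$$\zeta:=\frac1{\sqrt{2\ell}}\sum_{i=1}^\ell(\delta_{X_{T+J+i}}-\delta_{X_{T+i}}).$$
Then $\sqrt{2\ell}\,\mathbf d\zeta=A(T+\ell)-A(T)$, so $\mathbf d\zeta\to0$ in probability.

*Step 2: Constant jammers.* Let $\mu$ be the joint law of the $2\ell$ letters in $\zeta$, and let $\bar P$ be their common marginal. The cyclic shifts of these positions cover each position $2\ell$ times. Shearer's inequality for the output entropy, concavity of mutual information, and (6) give
$$2\ell\, I(\bar P;W_s)\ge I(\mu;W_s^{\otimes2\ell})\ge2\ell C-o(1)\qquad(s\in\mathcal S).$$
We may therefore assume that $\bar P$ converges to an optimal $P$. By (3), $\zeta_x\to0$ in probability whenever $\bar d(x)<0$, and
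$$D(W_s^{\otimes2\ell}\mu\|Q_s^{\otimes2\ell})\to0\qquad(s\in\mathcal S_0). \tag{7}$$

*Step 3: Second moments.* Fix $s\in\mathcal S_0$ and form $\eta$ from the outputs as $\zeta$ was formed from the inputs. Let $\mathbb E_0$ refer to $Q_s^{\otimes2\ell}$. Then $\mathbb E_0\eta\eta^T=\Sigma(Q_s)$. By Hoeffding's inequality, $\mathbb E_0e^{c|\eta|^2}$ is bounded uniformly in $\ell$ for some $c>0$.

For $|\phi(\eta)|\le|\eta|^2$ and small fixed $\vartheta>0$, the variational formula for relative entropy and (7) give
$$\vartheta(\mathbb E\phi-\mathbb E_0\phi)\le o(1)+\log\mathbb E_0e^{\vartheta(\phi-\mathbb E_0\phi)}\le o(1)+O(\vartheta^2).$$
The same holds for $-\phi$, so $\mathbb E\phi-\mathbb E_0\phi\to0$ uniformly over such $\phi$. Hence $\mathbb E\eta\eta^T\to\Sigma(Q_s)$ and $|\eta|^2$ is uniformly integrable. So is $|W_s\zeta|^2$, because $W_s\zeta$ is the conditional mean of $\eta$ given the inputs. Finally,
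$$\mathbb E\eta\eta^T=W_s\mathbb E[\zeta\zeta^T]W_s^T+\sum_x\bar P(x)\Sigma(W_s\delta_x),$$
which shows that $W_s\mathbb E[\zeta\zeta^T]W_s^T\to W_s\Sigma(P)W_s^T$.

Let $\Phi\zeta:=\big((W_s\zeta)_{s\in\mathcal S_0},\mathbf d\zeta,(\zeta_x)_{\bar d(x)<0}\big)$. These vectors are tight, so the projections of $\zeta$ onto $(\ker\Phi)^\perp$ have a subsequential limit $\zeta_\infty$. The last two components of $\Phi\zeta_\infty$ vanish. By uniform integrability, each $W_s\zeta_\infty$ has second moment $W_s\Sigma(P)W_s^T$. Thus $\Gamma=\mathbb E\zeta_\infty\zeta_\infty^T$ is finite and solves (5), a contradiction. ∎

Left-invertibility, the central tool of [8], gives a simple test.

**Corollary 1.** *Let $C<\min_s\max_pI(p;W_s)$. The conclusion of Theorem 2 holds if every $W_s$ is left-invertible and an optimal $P$ has full support. In particular, it holds if $|\mathcal X|=2$.*

*Proof of Corollary 1.* Invertibility makes $P$ unique and forces $\Gamma=\Sigma(P)$ in (5). Then $d_s$ is constant, hence zero, on $\mathcal X$ for $s\in\mathcal S_0$. This would give $W_s$ capacity $C$. If $|\mathcal X|=2$, the hypothesis makes the two columns of each $W_s$ distinct. So each $W_s$ is left-invertible, $C>0$, and $P$ has full support. ∎

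**Remark 1.** For these AVCs and all large $J$, Theorem 1 gives $C_J^{\rm off}<C_J^{\rm syn}$ and $C_J^{\rm off}<\overline C_J^{\rm off}$.

## IV. Dwell-Time Restricted Jamming

In this section the AVC is regular. We first measure how much a jammer can gain from one opportunity to switch.

**Definition 4 (Width).** For a matrix $h$ on $\mathcal S_0\times\mathcal S_0$, let
$$\omega(h):=\max_\gamma\sum_{s,s'}\gamma(s,s')h(s,s'),$$
where $\gamma$ ranges over distributions with both marginals equal to $\alpha$. For bounded $A\subset\mathbb R^{\mathcal S_0}$, let $h_A(s,s'):=\sup_{a\in A}(a_{s'}-a_s)$ and $\omega(A):=\omega(h_A)$. For a word $\mathbf x$, the symbols $h_{\mathbf x}$ and $\omega(\mathbf x)$ refer to the set $\{Z(t):t\ge0\}$.

The width is nonnegative, monotone, positively homogeneous, translation invariant and continuous in Hausdorff distance. Taking $\gamma=\alpha\otimes\alpha$ shows that
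$$0\le h_A\le\omega(A)/\alpha_*^2\qquad\text{if }0\in A. \tag{8}$$
We write $\|a\|:=\max_{s,s'}(a_{s'}-a_s)$, which is a norm on $\mathcal H$.

**Definition 5 (Confinement Constant).** For a random $\xi=(\xi_1,\dots,\xi_m)\in\mathcal E^m$, let $\omega(\xi)$ be the width of $\{\mathbf d(\xi_1+\dots+\xi_j):0\le j\le m\}$. Let $G_{s,j}\sim\mathcal N(0,N_s)$ be independent of each other and of $\xi$. Define
$$\mathcal D(\xi):=\sum_s\alpha_sD\big(\operatorname{Law}(W_s\xi_j+G_{s,j})_{j\le m}\,\big\|\,\mathcal N(0,\Sigma(Q_s))^{\otimes m}\big),$$
$$V(m,r):=\inf\{\mathcal D(\xi):\omega(\xi)\le r\text{ a.s.}\},\qquad \Lambda:=\sup_{m\in\mathbb N,\ r>0}\frac{r^2V(m,r)}m .$$

The next two lemmas connect this Gaussian problem to the channel.

**Lemma 4 (Narrow Words).** *For $0<\Lambda'<\Lambda$ there are $m,r$ such that, for all large $\ell$, some distributions $R_{s,\ell}$ on $\mathcal Y^{m\ell}$ satisfy*
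$$\sum_s\alpha_sD(W_s^{\otimes m\ell}\delta_{\mathbf x}\|R_{s,\ell})\le m\ell\Big(C-\frac{\Lambda'}{r^2\ell}\Big)$$
*for every $\mathbf x\in\mathcal X^{m\ell}$ with $\omega(\mathbf x)\le r\sqrt\ell$.*

**Lemma 5 (Narrow Ensembles).** *Let $\Lambda<\infty$ and $0<\epsilon<1$. For every large integer $r$ there is $B$ such that the following holds for all large $\ell$. Put $\rho=r\sqrt\ell$ and $k=r\rho^2$. There are a matrix $h\ge0$ with $\omega(h)\le1+\epsilon$ and a distribution $\mu\le BP^{\otimes k}$ with*
$$\sum_s\alpha_sD(W_s^{\otimes k}\mu\|Q_s^{\otimes k})\le(\Lambda+\epsilon)r,$$
*such that $h_{\mathbf x}\le\rho h$ and $\max_t|z(t)|\le\ell^{2/3}$ for all $\mathbf x\in\operatorname{supp}\mu$.*

**Theorem 3 (Main Result).** *For every regular AVC, $\Lambda$ is finite and*
$$\lim_{J\to\infty}J^{2/3}\big(C-C_J^{\rm dw}\big)=\tfrac32(2\Lambda)^{1/3}.$$
*Moreover, $\Lambda=0$ if and only if the saddle point is maskable.*

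*Proof of Theorem 3.* We use the identity $\inf_{a>0}(\Lambda a^{-2}+a)=\frac32(2\Lambda)^{1/3}$.

**Converse.** We may assume $\Lambda>0$. Fix $0<\Lambda'<\Lambda$, an integer $K\ge1$, and $m,r$ from Lemma 4. Cut an arbitrary codeword into windows of length $b=\lceil J/K\rceil$, and let $\omega_j$ be the width of window $j$.

*References for constant states.* Suppose $\omega_j\le J^{2/5}$. Put $\hat\omega_j=\max(\omega_j,J^{1/4})$ and $\ell=\lceil\hat\omega_j^2/r^2\rceil$. Cut the window into cells of length $m\ell$, leaving $o(b)$ letters. Each cell has width at most $r\sqrt\ell$. In state $s$, use the reference $R_{s,\ell}$ on each cell and $Q_s$ on each remaining letter. If $\omega_j>J^{2/5}$, use $Q_s^{\otimes b}$ instead.

The $\alpha$-average of the divergence of the window's output from its reference is at most $b(C-\chi_j)$. Here $\chi_j=(1-o(1))\Lambda'/\hat\omega_j^2$ in the first case and $\chi_j=0$ in the second. Uniformly in $\omega_j$,
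$$\chi_j+\frac{\omega_j}{Kb}\ge(1-o(1))\,\tfrac32(2\Lambda')^{1/3}J^{-2/3}. \tag{9}$$
For $J^{1/4}\le\omega_j\le J^{2/5}$ this follows from the identity above. Outside that range, one of the two terms is already much larger than $J^{-2/3}$.

*The jammer.* Mark the windows whose indices lie in a uniformly chosen residue class modulo $K+1$. Draw the initial state from $\alpha$, and never switch outside marked windows.

In a marked window, let $h$ be its matrix from Definition 4 and $\gamma$ an optimal coupling. Move from the current state $s$ to $s'$ with probability $\gamma(s,s')/\alpha_s$. Do so at a time in the window at which $Z_{s'}-Z_s$ is maximal. Given the marking, the state has law $\alpha$ on entering and leaving every window. Switching times differ by at least $Kb\ge J$.

On a marked window use the reference $\bigotimes_iQ_{s_i}$. With $Z$ restarted at the beginning of the window, the divergence there is
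$$bC+\sum_id_{s_i}(x_i)=bC+Z_{s'}(b)-h(s,s').$$
Since $\bar d\le0$, its mean is at most $bC-\omega_j$. On unmarked windows use the references constructed above, and on the letters after the last window use $Q_s$. The mean total divergence is at most
$$nC-\frac{Kb}{K+1}\sum_j\Big(\chi_j+\frac{\omega_j}{Kb}\Big).$$

For each codeword, fix a realization whose divergence does not exceed this bound. Its reference is determined by $\mathbf s$ and one of at most $b+1$ choices per window. The family of all references therefore has $\log|\mathcal R|=n\,O(J^{-1}\log J)$. Now (4) and (9) give
$$\liminf_{J\to\infty}J^{2/3}(C-C_J^{\rm dw})\ge\frac K{K+1}\,\tfrac32(2\Lambda')^{1/3}.$$
Let $K\to\infty$ and $\Lambda'\uparrow\Lambda$. Theorem 1 then also shows that $\Lambda<\infty$.

**Achievability.** Fix $a>0$, $0<\epsilon<1$ and a large integer $r$. Apply Lemma 5 with $\ell=\lceil a^2J^{2/3}/r^2\rceil$, so that $\rho\sim aJ^{1/3}$. Implied constants may depend on $a,\epsilon,r$. The symbol $O_J(1)$ denotes a term bounded in $n$ for fixed $J$.

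*A balancing drift.* By linear programming duality there are $\varphi_s,\psi_s$ with
$$\varphi_s+\psi_{s'}\ge h(s,s')+2\epsilon,\qquad\sum_s\alpha_sc_s\le1+3\epsilon,\qquad c_s:=\varphi_s+\psi_s\ge0 .$$
Put $L=(r+1)\rho^2$. For $s\in\mathcal S_0$, let $D_s=D(W_s^{\otimes k}\mu\|Q_s^{\otimes k})\le\log B$ and
$$e_s:=\frac{D_s}L+\frac{\rho c_s}J,\qquad\bar e:=\sum_s\alpha_se_s,\qquad v_s:=e_s-\bar e .$$
Then $v\in\mathcal H$ and $L\|v\|=O(1)$. We shall confine $U(t):=Z(t)-tv\in\mathcal H$.

*The ensemble.* Build $\mu_n$ from $n/L$ frames. Each frame consists of a core of length $k=r\rho^2$, drawn from $\mu$ independently of the past, followed by a tail of length $\rho^2$.

Suppose $\|U\|\le\epsilon\rho$ at the start of a frame. For large $J$, the value $u$ of $U$ after the core satisfies $\|u\|\le(2\alpha_*^{-2}+2)\rho$. By Lemma 1, $\mathbf d$ has a linear right inverse $\mathbf d^+:\mathcal H\to\mathcal E$. Draw the tail from $P^{\otimes\rho^2}$, conditioned on the event of Lemma 3 with target $-\mathbf d^+u$. Choose the tolerance so that the tail's own walk obeys
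$$\|Z(t)+tu/\rho^2\|\le\epsilon\rho/2 .$$
This event has probability at least some $\pi_0>0$ that depends only on $\epsilon$ and $\mathcal W$. We may therefore assume that $r$ was chosen with $2+\log(1/\pi_0)\le\epsilon r$.

For large $J$, the frame again ends with $\|U\|\le\epsilon\rho$. By induction, and because $h\ge0$, at all times
$$U_{s'}(t)-U_s(t)\le\rho\,(h(s,s')+2\epsilon)\le\rho(\varphi_s+\psi_{s'}). \tag{10}$$

*The jammer's gain.* Consider consecutive runs with states $\sigma_1,\dots,\sigma_p\in\mathcal S_0$ and endpoints $t_0<\dots<t_p$. Summation by parts and (10) give
$$\sum_{j\le p}\big(U_{\sigma_j}(t_j)-U_{\sigma_j}(t_{j-1})\big)\ge-O(\rho)-\rho\sum_{j<p}(\varphi_{\sigma_j}+\psi_{\sigma_{j+1}})\ge-O(\rho)-\rho\sum_{j\le p}c_{\sigma_j}.$$

By regularity, there is $g>0$ with $\mathbb E_Pd_s\ge2g$ for all $s\notin\mathcal S_0$. Within a frame, $z$ moves by $O(\ell^{2/3})=o(L)$. A run of length $T\ge J$ in such a state therefore contributes at least $(2g-o(1))T$ to $\sum_id_{s_i}(x_i)$. This absorbs the $O(\rho)$ term of the adjacent string of runs in $\mathcal S_0$.

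All runs except the first and last have length at least $J$. Let $T_s$ be the total time in state $s$, and $T'$ the total time outside $\mathcal S_0$. For large $J$ we obtain
$$\sum_id_{s_i}(x_i)\ge\sum_{s\in\mathcal S_0}T_s\Big(v_s-\frac{\rho c_s}J\Big)+gT'-O_J(1). \tag{11}$$

*The output density.* Fix an admissible $\mathbf s$. Let $f_j\le B$ be the density of the output $\mathbf Y_j$ of core $j$ relative to the corresponding product of the $Q_{s_i}$. Since $\mu_n\le\pi_0^{-n/L}(\mu\otimes P^{\otimes\rho^2})^{\otimes n/L}$,
$$(W_{\mathbf s}\mu_n)(\mathbf y)\le\pi_0^{-n/L}\,Q_{\mathbf s}(\mathbf y)\prod_jf_j(\mathbf y_j).$$
Set
$$\theta_{\mathbf s}:=\frac nL\Big(1+\log\frac1{\pi_0}\Big)+\sum_j\mathbb E\log(1+f_j(\mathbf Y_j)).$$
The $\mathbf Y_j$ are independent. By Hoeffding's inequality, each probability in condition 1 of Lemma 2 is at most $\exp\{-2n/(L\log^2(1+B))\}$. Since $L\beta_J\to0$, that condition holds for large $J$.

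If core $j$ has a constant state $s\in\mathcal S_0$, then
$$\mathbb E\log(1+f_j)\le\mathbb E\log f_j+\mathbb Ef_j^{-1}\le D_s+1 .$$
At most $n/J+T'/L+1$ cores are not of this kind, and each contributes at most $\log(1+B)$. Combining this with (11) and the definition of $v$ gives
$$\theta_{\mathbf s}-\sum_id_{s_i}(x_i)\le n\bar e+\frac nL\Big(2+\log\frac1{\pi_0}\Big)+O(n/J)+O_J(1).$$
Lemma 2 now yields
$$C-C_J^{\rm dw}\le\frac{\Lambda+2\epsilon}{\rho^2}+\frac{(1+3\epsilon)\rho}J+O\Big(\frac{\log J}J\Big).$$
Multiply by $J^{2/3}$, let $J\to\infty$ and then $\epsilon\to0$, and optimize over $a$.

**Positivity.** If $\Gamma$ solves (5), independent $\xi_j\sim\mathcal N(0,\Gamma)$ lie in $\mathcal E$ and satisfy $\omega(\xi)=\mathcal D(\xi)=0$. Hence $\Lambda=0$. If there is no solution, the limit is positive by Theorem 2. ∎

The constant is more explicit when the receiver can observe $Z$. Let $|\mathcal S_0|\ge2$, and let $\mathsf B$ be Brownian motion in $\mathcal H$ with covariance $\mathbf d\Sigma(P)\mathbf d^T$. It is nondegenerate by Lemma 1. For a bounded open convex $\Omega\subset\mathcal H$, let $\lambda(\Omega)>0$ be the principal Dirichlet eigenvalue of minus its generator.

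We recall two standard facts [18]. From any starting point in $\Omega$, the probability of remaining in $\Omega$ until time $T$ is $e^{-\lambda(\Omega)T+o(T)}$. From a maximizer of the principal eigenfunction, it is at least $e^{-\lambda(\Omega)T}$.

**Theorem 4.** *For a regular AVC with $|\mathcal S_0|\ge2$,*
$$\Lambda\le\lambda^*:=\inf\{\lambda(\Omega):\omega(\Omega)\le1\}.$$
*Equality holds if, for every $s\in\mathcal S_0$, the vector $\mathbf d\delta_X$ is almost surely a function of the output of $W_s$ when $X\sim P$. If $\mathcal S_0=\{1,2\}$, then $\lambda^*=\frac{\pi^2}2\alpha_*^2\operatorname{Var}_P(d_1-d_2)$.*

*Proof of Theorem 4.* Let $\nu=\mathcal N(0,\Sigma(P))^{\otimes m}$. Under $\nu$, the points $r^{-1}\mathbf d(\xi_1+\dots+\xi_j)$ are jointly distributed as $\mathsf B(j/r^2)$. Condition $\nu$ on $\{\omega\le r\}$. Data processing gives, whenever $\omega(\Omega)\le1$,
$$V(m,r)\le-\log\nu\{\omega\le r\}\le m\lambda(\Omega)/r^2 .$$

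Now suppose $\mathbf d\delta_X=g_s(Y)$, and extend $g_s$ linearly. Then $g_s(W_s\xi_j+G_{s,j})=\mathbf d\xi_j$, so data processing also gives $V(m,r)\ge-\log\nu\{\omega\le r\}$. Take $m=Tr^2$ for an integer $T$, and let $r\to\infty$ through powers of two. We obtain
$$\Lambda\ge-T^{-1}\log\Pr\{\omega(\mathsf B[0,T])\le1\}.$$
On this event, round the entries of $h_{\mathsf B[0,T]}$ strictly upwards to the next multiple of $\epsilon$. By (8), the resulting matrix $h$ lies in a finite set independent of $T$. The path stays in the domain
$$\{a\in\mathcal H:a_{s'}-a_s<h(s,s')\text{ for all }s,s'\}.$$
This domain has width at most $1+\epsilon$, hence eigenvalue at least $\lambda^*/(1+\epsilon)^2$. Take a union bound, then let $T\to\infty$ and $\epsilon\to0$.

For two states, the width is $\alpha_*$ times the length of the range of $a_1-a_2$. The formula follows from the Dirichlet eigenvalue of an interval. ∎

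**Remark 2 (Collisions).** Suppose the sender chooses one of two bands and one of $q\ge2$ symbols, and the jammer chooses a band. The receiver sees the sender's band, but the symbol is erased when the bands coincide. This AVC is regular with uniform $P$ and $\alpha$, and $d_1-d_2=\pm\log q$ is determined by the band. Therefore
$$C_J^{\rm dw}=\log2+\tfrac12\log q-\frac32\Big(\frac{\pi\log q}{2J}\Big)^{2/3}+o(J^{-2/3}).$$

**Remark 3 (Masking).** Let $q=2$, hide the band from the receiver, and replace a colliding symbol by a uniform bit. This AVC is again regular with uniform $P$ and $\alpha$. If $P_1,P_2$ are uniform on the two bands, then $\Gamma=\frac12(\Sigma(P_1)+\Sigma(P_2))$ solves (5). Hence $C-C_J^{\rm dw}=o(J^{-2/3})$, although $C=\frac12\log2$ is below both component capacities. So invertibility cannot be dropped from Corollary 1.

## V. Conclusion

For regular AVCs, and hence for almost all finite AVCs, we determined the maximum error capacity under a dwell-time restriction up to $o(J^{-2/3})$. For non-maskable AVCs, an unknown offset already raises the loss from $O(J^{-1}\log J)$ to order $J^{-2/3}$. We have not determined the exact constants for the offset and budget models or for irregular AVCs, nor the exact order in the maskable case. Outside the equality case of Theorem 4, a positive $\Lambda$ is given only variationally.

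## Appendix

*Proof of Lemma 1.* Let the AVC be regular. Since $\bar d=0$ on $\mathcal X_0$, we have $\mathbf d\mathcal E\subset\mathcal H$. If $b\perp\mathbf d\mathcal E$, then $\sum_sb_sd_s$ is constant on $\mathcal X_0$, and it is zero there because $\mathbf dP=0$. For small $\epsilon$, the normalization $\alpha'$ of $\alpha+\epsilon b$ satisfies $\sum_s\alpha'_sd_s\le0$ and is thus optimal. Hence $b$ is a multiple of $\alpha$, and $\mathbf d\mathcal E=\mathcal H$. If $\xi\in\mathcal E$ lies in the kernel of the stated map, then $P+\epsilon\xi$ is optimal for small $\epsilon$. Hence $\xi=0$.

For genericity, restrict to the open set of full measure on which each $W_s$ has positive entries and distinct columns. There $C>0$. Fix nonempty sets $\mathcal X_0\subset\mathcal X_1$ and $\mathcal S_0\subset\mathcal S_1$. For $p,\alpha$ with supports $\mathcal X_0,\mathcal S_0$ and for $c>0$, consider the equations
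$$u_s:=I(p;W_s)-c=0\quad(s\in\mathcal S_1),$$
$$v_x:=\sum_s\alpha_sD(W_s\delta_x\|W_sp)-c=0\quad(x\in\mathcal X_1).$$
The identity $\sum\alpha_su_s=\sum p_xv_x$ gives one linear relation among their gradients in $(\mathcal W,p,\alpha,c)$ at a solution. We show that it is the only one.

Suppose $\sum b_s\nabla u_s+\sum q_x\nabla v_x=0$, and put $Q_s=W_sp$. Varying column $x$ of $W_s$ shows that
$$(b_sp_x+\alpha_sq_x)\log\frac{w(y|x,s)}{Q_s(y)}-\alpha_sp_x\frac{(W_sq)(y)}{Q_s(y)}\quad\text{is constant in }y. \tag{12}$$
Call $s$ and $x$ adjacent if $W_s\delta_x\ne Q_s$, that is, if the logarithm is not constant. Since $c>0$, each $x\in\mathcal X_1$ has a neighbor in $\mathcal S_0$, and each $s\in\mathcal S_1$ has one in $\mathcal X_0$. By (12), $q$ is supported on $\mathcal X_0$ and $b$ on $\mathcal S_0$.

Varying $c$ gives $\sum b_s+\sum q_x=0$. After subtracting a multiple of the known relation, we may assume that both sums vanish. Varying $(p,\alpha)$ in the direction $(q,-b)$ gives
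$$\sum_s\alpha_s\sum_y\frac{(W_sq)(y)^2}{Q_s(y)}=0 .$$
Now (12) implies $b_s/\alpha_s=-q_x/p_x$ for adjacent pairs in $\mathcal S_0\times\mathcal X_0$.

This bipartite graph is connected. Indeed, $|\mathcal X_0|\ge2$, and each state is nonadjacent to at most one letter, and to none if $|\mathcal X_0|=2$. So any two states have a common neighbor. Therefore $(b,q)$ is a multiple of $(\alpha,-p)$, and $\sum b_s=0$ makes it zero.

Delete one equation $v_x=0$ with $x\in\mathcal X_0$. The remaining $|\mathcal X_1|+|\mathcal S_1|-1$ equations have independent gradients at every solution. By parametric transversality [19], for almost every fixed $\mathcal W$ they have independent gradients in the $|\mathcal X_0|+|\mathcal S_0|-1$ variables $(p,\alpha,c)$. Solutions then exist only if $\mathcal X_1=\mathcal X_0$ and $\mathcal S_1=\mathcal S_0$, and they are isolated.

There are finitely many choices of the four sets. Thus, for almost every $\mathcal W$, the strict inequalities of Definition 2 hold and there are at most countably many saddle points. The set of saddle points is convex, so it is a single point. ∎

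*Proof of Lemma 2.* Fix $\epsilon>0$ with $R:=C-\Delta-2\beta_J-2\epsilon>0$, and put $\theta=n(C-\Delta-\epsilon)$. Say that $\mathbf x$ passes for $(\mathbf s,\mathbf y)$ if
$$(W_{\mathbf s}\delta_{\mathbf x})(\mathbf y)>e^\theta(W_{\mathbf s}\mu_n)(\mathbf y).$$
Let $b(\mathbf x,\mathbf s)$ be the probability that this fails when $\mathbf x$ is sent under $\mathbf s$.

Given $(\mathbf x,\mathbf s)$, the sum $\sum_i\log(w(Y_i|x_i,s_i)/Q_{s_i}(Y_i))$ has mean $nC+\sum_id_{s_i}(x_i)$ and variance $O(n)$, uniformly. Chebyshev's inequality and the two hypotheses therefore give $\mathbb E_{\mu_n}\max_{\mathbf s}b(\mathbf X,\mathbf s)\to0$.

Draw $2\lceil e^{nR}\rceil$ independent codewords from $\mu_n$. Decode to the unique codeword that passes for some admissible sequence. For fixed $(\mathbf s,\mathbf y)$, an independent codeword passes with probability at most $e^{-\theta}$. For each message, the expected worst-case error is thus at most
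$$o(1)+2\lceil e^{nR}\rceil|\mathcal T_n|^2e^{-\theta}=o(1).$$
Keep the better half of the messages.

For average error, use $\mu_n=P^{\otimes n}$ and $\Delta=0$. Chebyshev's inequality gives $\max_{\mathbf s}\mathbb E\,b(\mathbf X,\mathbf s)\to0$. By Hoeffding's inequality, the codebook average of $b(\cdot,\mathbf s)$ exceeds its mean by $1/n$ with doubly exponentially small probability. A union bound covers all $\mathbf s$. False passes are bounded as before. ∎

*Proof of Lemma 3.* Choose a finite $\epsilon/2$-net of the ball of radius $R$ in $\mathcal E$. Brownian motion with covariance $\Sigma(P)$ is nondegenerate on $\mathcal E$. It therefore lies in the open $\epsilon/2$-tube around the straight path to any net point with positive probability. Apply Donsker's theorem to these finitely many open sets. ∎

In the remaining proofs, words of length $m\ell$ are cut into $m$ intervals $I_j$ of length $\ell$, and
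$$\xi_j^{(\ell)}:=\ell^{-1/2}\sum_{i\in I_j}(\delta_{x_i}-P),\qquad\eta_j^{(\ell)}:=\ell^{-1/2}\sum_{i\in I_j}(\delta_{y_i}-Q_s).$$

*Proof of Lemma 4.* Choose $m,r$ with $V(m,r)>m\Lambda'/r^2$. We claim that, for any distributions $\mu_\ell$ on words of width at most $r\sqrt\ell$, the quantity (3) has lower limit at least $V(m,r)$.

We may pass to a subsequence on which (3) converges to a finite lower limit. By regularity, the expected number of letters outside $\mathcal X_0$ is bounded. So the coordinates of $\xi_j^{(\ell)}$ outside $\mathcal X_0$, as well as $\langle\alpha,\mathbf d\xi_j^{(\ell)}\rangle$, tend to zero in probability. Together with (8), this makes $\mathbf d\xi_j^{(\ell)}$ tight.

Fix $s\in\mathcal S_0$. Under $Q_s^{\otimes m\ell}$, the law of $\eta^{(\ell)}$ converges to $\mathcal N(0,\Sigma(Q_s))^{\otimes m}$. Its actual law has bounded divergence from that tight family and is therefore tight. Since $\mathbb E|\eta_j^{(\ell)}-W_s\xi_j^{(\ell)}|^2\le1$, the vectors $W_s\xi_j^{(\ell)}$ are tight too.

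By Lemma 1, $\xi^{(\ell)}$ is tight. Along a further subsequence it converges in law to some $\xi\in\mathcal E^m$ with $\omega(\xi)\le r$ almost surely. Whenever $\xi^{(\ell)}$ stays bounded, the type of each interval tends to $P$. The central limit theorem, conditional on the input, then shows that $\eta^{(\ell)}$ converges in law to $(W_s\xi_j+G_{s,j})_j$. Data processing and joint lower semicontinuity of $D$ prove the claim.

Now restrict the channel $\mathbf x\mapsto(s,\mathbf y)$, with a single state $s\sim\alpha$, to words of width at most $r\sqrt\ell$. By the claim, its capacity is at most $m\ell C-m\Lambda'/r^2$ for large $\ell$. Write its optimal output distribution as $\alpha_sR_{s,\ell}(\mathbf y)$. The Kuhn–Tucker conditions give the assertion. ∎

*Proof of Lemma 5.* For any finite mixture and any reference $R$,
$$\sum_jp_jD(R_j\|R)\le D\Big(\sum_jp_jR_j\Big\|R\Big)+H(p). \tag{13}$$
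Fix $\kappa\in(0,\frac14)$ with $\Lambda/(1-2\kappa)<\Lambda+\epsilon/2$. Put $m=r^3$ and $\nu=\mathcal N(0,\Sigma(P))^{\otimes m}$.

*Smoothing.* Since $V(m,r)\le\Lambda r$, there is $\xi$ with $\omega(\xi)\le r$ and $\mathcal D(\xi)\le\Lambda r+1$. Conditioning on a large ball and using (13), we may take $\xi$ bounded with $\mathcal D(\xi)\le\Lambda r+2$.

Let $\xi'=\sqrt{1-\tau}\,\xi+\sqrt\tau\,G$ with independent $G\sim\nu$. Choose $\tau\in(0,1)$ so small that $\Pr\{\omega(\xi')<r+1\}\ge1-\kappa/4$. At each output, this operation acts as a Gaussian channel that preserves the reference law. Hence $\mathcal D(\xi')\le\mathcal D(\xi)$. As $\xi$ is bounded and $\tau<1$, the law of $\xi'$ has a bounded continuous density $F$ relative to $\nu$.

*Discretization.* Let $\mu_\ell$ be proportional to $F(\xi^{(\ell)})P^{\otimes m\ell}$. The normalizing constant tends to one. Up to that constant, the density of $W_s^{\otimes m\ell}\mu_\ell$ relative to $Q_s^{\otimes m\ell}$ is $\mathbb E[F(\xi^{(\ell)})|\mathbf Y]$, computed with i.i.d. inputs.

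Let $W_s'$ be the reverse channel of $(P,W_s)$. Given the output, the inputs are independent. Along outputs with $\eta^{(\ell)}\to\eta$, the central limit theorem shows that the density converges to
$$f(\eta):=\mathbb EF\big((W_s'\eta_j+G_j')_j\big),$$
where the $G_j'$ are independent centered Gaussians with covariance $\sum_yQ_s(y)\Sigma(W_s'\delta_y)$.

The joint Gaussian limit of $(\xi^{(\ell)},\eta^{(\ell)})$ can be obtained by conditioning on either the input or the output. Comparing the two descriptions shows that $f$ is the density of $(W_s\xi_j'+G_{s,j})_j$ relative to $\mathcal N(0,\Sigma(Q_s))^{\otimes m}$. All these densities are uniformly bounded. The extended continuous mapping theorem, applied to $f\log f$, gives
$$\sum_s\alpha_sD(W_s^{\otimes m\ell}\mu_\ell\|Q_s^{\otimes m\ell})\to\mathcal D(\xi')\le\Lambda r+2. \tag{14}$$

*Selecting a shape.* By Donsker's theorem, under $\mu_\ell$ the interpolated path $\ell^{-1/2}z(\ell t)$, $0\le t\le m$, converges in law. The limit is the polygon through the partial sums of $\xi'$, plus $m$ independent Brownian bridges on unit intervals.

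For large $r$, the images of all $r^3$ bridges under $\mathbf d$ have norm below $\sqrt r$ with probability at least $1-\kappa/4$. Also $1+\sqrt r\le\epsilon r/2$. Hence, for large $\ell$, the words with
$$\omega(\mathbf x)\le(1+\epsilon/2)\rho\qquad\text{and}\qquad\max_t|z(t)|\le\ell^{2/3}$$
have $\mu_\ell$-mass at least $1-\kappa$.

Classify these words by rounding the entries of $h_{\mathbf x}/\rho$ upwards to multiples of $\epsilon/2$. Each resulting matrix $h$ satisfies $\omega(h)\le1+\epsilon$. By (8), there are at most $n_0$ classes, with $n_0$ independent of $r$ and $\ell$. The classes of mass at least $\kappa/n_0$ have total mass at least $1-2\kappa$.

By (13) and (14), conditioning on one of these classes gives a distribution $\mu$ whose weighted output divergence is at most
$$\frac{\Lambda r+3+\log(n_0+1)}{1-2\kappa}\le(\Lambda+\epsilon)r$$
for large $r$. It satisfies $\mu\le BP^{\otimes m\ell}$ with $B=2n_0\sup F/\kappa$. ∎
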